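\documentclass[11pt]{article}

\usepackage{latexsym,amsmath,amsfonts}
\newcommand{\qed}{\hfill $\Box$}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{obse}{Observation}

\title{The stable set polytopes of ($P_{10}$,triangle)-free graphs and of $P_5$-free graphs can have $n^{\Omega(n)}$ full facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A facet of the stable set polytope STAB($G$) is {\em full} if every vertex of $G$ has a nonzero coefficient in it. Mosca proposed to describe STAB($G$), for ($P_6$,triangle)-free graphs, by listing the full facets of a few small graphs. We show how large such lists become when his hypotheses are relaxed. There are ($P_{10}$,triangle)-free graphs, and also $P_5$-free graphs, with at most $n$ vertices and at least $n^{(1/5-o(1))n}$ full facets. This is best possible up to the constant in the exponent, and $P_5$ cannot be replaced by $P_4$. For ($P_t$,triangle)-free graphs with $t\geq 19$, the constant $1/5$ improves to $1-5/(t-8)$. For $P_9$-free graphs it improves to $1$, which no family of $0/1$-polytopes can exceed. We also show that the facet coefficients and the number of full facets are unbounded already for ($P_7$,triangle)-free graphs.
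\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph. A subset of $V$ is {\em stable} if it contains no edge, and the {\em stable set polytope} STAB($G$) $\subseteq \mathbb{R}^V$ has as its vertices the incidence vectors of the stable sets. A facet of STAB($G$) is {\em full} if its inequality has no zero coefficient and a positive right hand side. We write $\Phi(G)$ for the set of full facets, and call $G$ {\em facet-inducing} if $\Phi(G)\neq\emptyset$. Apart from nonnegativity, each facet-defining inequality is a full facet of the subgraph induced by its support. So the stable set polytopes of a hereditary class are known once its facet-inducing graphs and their full facets are known.

Mosca \cite{Mosca2014} followed this plan for ($P_6$,triangle)-free graphs and gave a list of 26 graphs. (The list misses an infinite family, see Section 6; we do not rely on it.) He also singled out the number of facets that small graphs can have. His computations found a graph on 15 vertices with 641 full facets, and a graph on 16 vertices with 26617 facets. We ask how fast $|\Phi(G)|$ can grow when a longer path is forbidden, or when triangles are allowed.

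For arbitrary $0/1$-polytopes in dimension $n$, Fleiner, Kaibel and Rote \cite{FKR} proved the upper bound $30(n-2)!$ on the number of facets, for large $n$. B\'ar\'any and P\'or \cite{BP} obtained the first superexponential lower bound, using random polytopes. Their bound was raised to $(cn/\log^2 n)^{n/2}$ in \cite{GGM} and eventually to $(cn)^{n/2}$ in \cite{Friedland}. Recently Castillo and Ferroni \cite{CF} constructed explicit $0/1$-polytopes with almost factorially many facets. These results do not address graphs without long induced paths, where one might expect much simpler polytopes. For instance, a maximum weight stable set can be found in polynomial time in $P_5$-free graphs \cite{LVV} and in ($P_7$,triangle)-free graphs \cite{BM}. Exponentially many facets are easy to obtain, since a complete multipartite graph can have $3^{n/3}$ maximal cliques. We know of no earlier superexponential bound for $P_t$-free graphs, for any fixed $t$.

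In this paper we construct graphs with at most $n$ vertices and at least $n^{(\theta-o(1))n}$ full facets, for the following classes and values of $\theta$ (Theorems \ref{theo sparse} and \ref{theo rows}).

\begin{center}
\begin{tabular}{l|c}
class & $\theta$ \\ \hline
($P_{10}$,triangle)-free & $1/5$ \\
($P_{5s+9}$,triangle)-free, for fixed $s\geq 2$ & $s/(s+1)$ \\
$P_5$-free & $1/5$ \\
$P_9$-free & $1$
\end{tabular}
\end{center}

By \cite{FKR}, the maximum number of full facets is therefore $n^{\Theta(n)}$ in each of these classes, and the last value of $\theta$ is optimal. The path in the third line is as short as possible. Indeed $P_4$-free graphs are perfect, so their only full facets are clique inequalities \cite{Chvatal}.

The constructions start from a system of linear equations in which many different subsystems determine a positive solution up to scaling. Every such solution is turned into a facet. To obtain superexponentially many solutions we need many more equations than vertices. So we pack the equations into a small number of induced subgraphs, each of which costs at most three new vertices. The main point is to do this without creating long induced paths.

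Some ingredients come from earlier work. Selecting an induced subgraph by a vertex of a clique is a form of the Cayley trick, see e.g. \cite{HRS}. To avoid triangles we replace that clique by one of the {\em ferries} of \cite{Mosca2014}. The same graphs were studied by Au and Tun\c{c}el \cite{AT}, and the replacement is akin to the stretching of vertices in \cite{LT}.

\section{Basic notation and preliminary}

We write $G[W]$ for the subgraph induced by $W$, and $P_t$ for the path on $t$ vertices. A {\em co-gem} is a $P_4$ together with an isolated vertex. Forbidden subgraphs are always induced. Two disjoint vertex sets have a {\em co-join} if there is no edge between them. We put $[m]=\{1,\ldots,m\}$ and $w(S)=\sum_{v\in S}w(v)$.

A stable set is {\em tight} for a valid inequality if its incidence vector satisfies it with equality. Since STAB($G$) is full-dimensional, a nontrivial valid inequality defines a facet if and only if every linear equation satisfied by all its tight sets is a multiple of its own equation.

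For a graph class ${\cal X}$, let $\varphi({\cal X},n)$ be the maximum of $|\Phi(G)|$ over the graphs $G\in{\cal X}$ with at most $n$ vertices, and let
$$\theta({\cal X})=\liminf_{n\to\infty}\frac{\log\varphi({\cal X},n)}{n\log n}.$$
By \cite{FKR}, $\varphi({\cal X},n)\leq n^{(1+o(1))n}$ for every class. In particular $\theta({\cal X})\leq 1$.

\subsection{Systems of equations and two graphs}

\begin{defi}
A {\em system} is a graph $R$ with subsets $U_1,\ldots,U_k$ of $V(R)$, called {\em windows}, such that each component of each $R[U_q]$ is a complete bipartite graph with two nonempty sides. A component with sides $I,J$ gives the {\em equation} $w(I)=w(J)$. A vector $w\in\mathbb{R}^{V(R)}$ is {\em rigid} if it is positive and those equations of the system which it satisfies have no common solutions other than the multiples of $w$.
\end{defi}

To a system we associate the graph $K$, obtained from $R$ by adding a clique $\{c_1,\ldots,c_k\}$ and joining $c_q$ to all vertices of $V(R)\setminus U_q$.

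If $R$ is bipartite with sides $A,B$, then we also associate to the system a graph $F$. Put $U_0=\emptyset$. Add to $R$ the sets $X=\{x_0,\ldots,x_k\}$, $Y=\{y_0,\ldots,y_k\}$, $Z=\{z_1,\ldots,z_k\}$, and the following edges:
\begin{itemize}
\item $x_0y_0$, and $x_py_q$ for all $p\neq q$;
\item $z_qx_q$ and $z_qy_q$, for $q\geq 1$;
\item all edges from $x_q$ to $B\setminus U_q$ and from $y_q$ to $A\setminus U_q$, for $q\geq 0$.
\end{itemize}
The set $X\cup Y\cup Z$ induces a ferry. Throughout the paper we write $H=F-Z$.

\begin{obse}\label{obse triangle}
$H$ is bipartite with sides $A\cup X$ and $B\cup Y$. The two neighbors of each $z_q$ are nonadjacent. Hence $F$ is triangle-free. \qed
\end{obse}

\subsection{From rigid vectors to full facets}

\begin{lemm}\label{lemm facets}
Let a system with $k$ windows have $\rho$ pairwise non-proportional rigid vectors. Then $K$ has an induced subgraph with at least $\rho/2^{k+2}$ full facets. If $R$ is bipartite, then so does $F$.
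\end{lemm}

{\bf Proof.} Let $w$ be rigid. Let $S^*$ be a stable set of $R$ of maximum weight, and put $\beta=w(S^*)$. For $q\in[k]$, let $\alpha_q$ be the maximum weight of a stable set of $R[U_q]$, and let ${\cal S}_q$ be the family of stable sets of $R[U_q]$ attaining it. Put $\gamma_q=\beta-\alpha_q\geq 0$ and $\sigma=\sum_q\gamma_q$.

\medskip
{\bf Claim 1} {\em Let $f\in\mathbb{R}^{V(R)}$. If for each $q$ the value $f(S)$ is the same for all $S\in{\cal S}_q$, then $f$ is a multiple of $w$.}

{\bf proof.} Let $I,J$ be the sides of a component of $R[U_q]$ with $w(I)=w(J)$. Two members of ${\cal S}_q$ differ exactly by exchanging $I$ and $J$, so $f(I)=f(J)$. The claim follows since $w$ is rigid. \qed

\medskip
{\bf Claim 2} {\em Extend $w$ to $K$ by $w(c_q)=\gamma_q$. Then $w^T\xi\leq\beta$ defines a facet of STAB($K$).}

{\bf proof.} A stable set of $K$ lies in $V(R)$ or in some $U_q\cup\{c_q\}$, so the inequality is valid. The sets $S^*$ and $S\cup\{c_q\}$, for $S\in{\cal S}_q$, are tight. Let $f^T\xi=\delta$ hold for all tight sets. By Claim 1, after subtracting a multiple of $w^T\xi=\beta$ we may assume that $f$ vanishes on $V(R)$. Then $S^*$ gives $\delta=0$, and $S\cup\{c_q\}$ gives $f(c_q)=0$. \qed

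\medskip
{\bf Claim 3} {\em Let $R$ be bipartite. Extend $w$ to $F$ by
$$w(x_q)=w(y_q)=w(z_q)=\gamma_q\ \ (q\geq 1),\qquad w(x_0)=\beta-w(A),\qquad w(y_0)=\beta-w(B).$$
Then $w^T\xi\leq\beta+\sigma$ defines a facet of STAB($F$).}

{\bf proof.} All weights are nonnegative. Let $S$ be a stable set of $F$. If $x_q,y_q\in S$ for some $q\geq 1$, then $S\subseteq U_q\cup\{x_q,y_q\}\cup(Z\setminus\{z_q\})$, and so
$$w(S)\leq\alpha_q+2\gamma_q+(\sigma-\gamma_q)=\beta+\sigma.$$
Otherwise $S$ has at most one vertex in each triple $\{x_q,y_q,z_q\}$ with $q\geq1$, and these triples contribute at most $\sigma$. The rest of $S$ lies in $A\cup\{x_0\}$, in $B\cup\{y_0\}$ or in $V(R)$, so it contributes at most $\beta$. Hence the inequality is valid.

The following stable sets are tight:
\begin{enumerate}
\item[$(i)$] $S\cup\{x_q,y_q\}\cup(Z\setminus\{z_q\})$, for $q\geq 1$ and $S\in{\cal S}_q$;
\item[$(ii)$] $S^*\cup Z$;
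\item[$(iii)$] $A\cup\{x_0\}$ together with either one of $x_q,z_q$ for each $q\geq 1$;
\item[$(iv)$] $B\cup\{y_0\}$ together with either one of $y_q,z_q$ for each $q\geq 1$.
\end{enumerate}
Let $f^T\xi=\delta$ hold for all of them. By $(i)$ and Claim 1 we may again assume that $f$ vanishes on $V(R)$. By $(iii)$ and $(iv)$, $f(x_q)=f(z_q)=f(y_q)$ for $q\geq 1$. Comparing $(i)$ with $(ii)$ gives $f(x_q)+f(y_q)=f(z_q)$, so these three values are $0$. Then $(ii)$ gives $\delta=0$, and $(iii)$ and $(iv)$ give $f(x_0)=f(y_0)=0$. \qed

\medskip
The support of each facet in Claims 2 and 3 contains $V(R)$. It is determined by which of at most $k+2$ numbers vanish, namely $\gamma_1,\ldots,\gamma_k$ and, for $F$, also $w(x_0),w(y_0)$. So at least $\rho/2^{k+2}$ of the rigid vectors give the same support. Their inequalities are full facets of the subgraph induced by that support. These facets are distinct, since their coefficients on $V(R)$ are not proportional. \qed

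\section{A system with sparsely overlapping windows}\label{section sparse}

In this section the windows are small and overlap in a locally tree-like way. Between vertices with no common window we put as many edges as we can.

We use the incidence graphs of generalized hexagons.

\begin{theo}[\cite{Benson}]\label{theo Benson}
For every prime power $p$ there is a $(p+1)$-regular bipartite graph of girth $12$ with $M=1+p+\cdots+p^5$ vertices on each side. \qed
\end{theo}

Let $n$ be large, and let $p$ be the largest power of $3$ for which $M\leq n/\log n$. Then $M=\Theta(n/\log n)$, $p=n^{1/5-o(1)}$, and $p+1$ is even. Let $\Gamma$ be the graph of Theorem \ref{theo Benson}, with sides $Q$ and $T$. We construct a ground set $A\cup B$ and its windows in three steps. Each window comes with a partition into {\em cells}.

\medskip
{\bf Step 1.} For each $q\in Q$, partition the neighborhood of $q$ into pairs. Since $\Gamma$ has no $4$-cycle, all these pairs form a simple $(p+1)$-regular graph on $T$. Take a maximum cut $(A_0,B_0)$ of this graph, with $|B_0|\geq M/2$, and discard the pairs which do not cross it. By maximality, every vertex of $T$ stays in at least $(p+1)/2$ pairs.

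\medskip
{\bf Step 2.} Let $\lambda=\lfloor(n-20M)/|B_0|\rfloor=\Theta(\log n)$. Replace each vertex of $B_0$ by $\lambda$ copies, and distribute its pairs among the copies as evenly as possible. Call the copies {\em free vertices}. Put them in $B$, and put $A_0$ in $A$. For $q\in Q$, the window $U_q$ is the union of the remaining pairs of $q$, and these pairs are its cells. Each free vertex forms a cell with at least
$$d=\lfloor(p+1)/(2\lambda)\rfloor=n^{1/5-o(1)}$$
different vertices of $A_0$, which we call its {\em partners}.

\medskip
{\bf Step 3.} Write $A_0=\{a_1,\ldots,a_r\}$. For each $i<r$ add the following {\em doubling gadget}. Put $h_0=a_i$ and $h_8=a_{i+1}$, and take new vertices $h_1,\ldots,h_7$. Those of even index go to $A$ and those of odd index go to $B$. Add the eight windows
$$\{h_0,h_1\},\ \{h_1,h_2\},\ \{h_2,h_3\},\ \{h_3,h_4\},\ \{h_0,h_4,h_5\},\ \{h_5,h_6\},\ \{h_6,h_7\},\ \{h_7,h_8\},$$
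each of which is a single cell.

\begin{obse}\label{obse girth}
The incidence graph between $A\cup B$ and the windows has girth at least $10$. In particular, two windows share at most one vertex.
\end{obse}

{\bf Proof.} After Step 2 the incidence graph arises from $\Gamma$ by deleting edges and splitting vertices, so its girth is at least $12$. The incidence graph of a gadget has just one cycle, of length $10$. It meets the rest only in $a_i$ and $a_{i+1}$, which are at distance $8$ inside it. So a cycle using edges both inside and outside a gadget has length at least $8+2$. \qed

\medskip
Now define two graphs $R_1,R_2$ on $A\cup B$. In both graphs, two vertices of a common window are adjacent if and only if they lie in the same cell and on opposite sides. Two vertices with no common window are adjacent in $R_1$ if and only if they lie on opposite sides, and are always adjacent in $R_2$.

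The components of each window are its cells. So $R_1$ and $R_2$ give two systems with the same equations, and $R_1$ is bipartite. Throughout this section $F$ is the graph associated to $R_1$, and $K$ is the graph associated to $R_2$.

\begin{lemm}\label{lemm count sparse}
$F$ and $K$ have at most $n$ vertices. Both systems have at least $n^{(1/5-o(1))n}$ pairwise non-proportional rigid vectors.
\end{lemm}

{\bf Proof.} The number $N=\lambda|B_0|$ of free vertices satisfies $n-21M\leq N\leq n-20M$. Since $r\leq M/2$, the ground set has at most $4M$ further vertices, and there are $k\leq 5M$ windows. So both graphs have at most $N+4M+15M+2\leq n$ vertices.

The equations of a gadget say that $h_0,\ldots,h_4$ have a common weight and that $h_5,\ldots,h_8$ have twice that weight. So the gadget equations determine the weights of all non-free vertices up to scaling, and we may take $w(a_i)=2^i$. Give each free vertex the weight of one of its partners. The resulting vector is rigid. Since the partners of a free vertex have different weights, we obtain at least $d^N=n^{(1/5-o(1))n}$ such vectors, all with $w(a_1)=2$. \qed

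\medskip
To bound the induced paths, extend the windows as follows. For $q\geq 1$, let $W_q=U_q\cup\{c_q\}$ when dealing with $K$, and let $W_q=U_q\cup\{x_q,y_q\}$ when dealing with $F$. This adds only leaves to the incidence graph, so Observation \ref{obse girth} holds for the sets $W_q$ too. The added vertices are isolated in the subgraph induced by $W_q$. Hence {\em each $W_q$ induces a $P_4$-free graph}.

\begin{lemm}\label{lemm cycles}
Let $L$ be a graph each of whose edges has both ends in some $W_q$. Then every cycle of $L$ of length $3$ or $4$ lies in a single $W_q$. Two such cycles with a common edge lie in the same $W_q$.
\end{lemm}

{\bf Proof.} By Observation \ref{obse girth}, each edge of $L$ lies in exactly one $W_q$. Suppose that the edges of a cycle of length at most $4$ do not all lie in the same set. Cut the cycle into maximal runs of consecutive edges lying in the same set. The ends of the runs, alternating with the sets of the runs, form a closed walk of length at most $8$ in the incidence graph. The ends are distinct and consecutive sets are distinct, so this walk never backtracks. Then it contains a cycle, a contradiction to Observation \ref{obse girth}. The second assertion follows since the common edge lies in only one set. \qed

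\begin{lemm}\label{lemm P5}
$K$ is ($P_5$,co-gem)-free.
\end{lemm}

{\bf Proof.} Any two nonadjacent vertices of $K$ lie in a common $W_q$, so Lemma \ref{lemm cycles} applies to the complement $L$ of $K$.

If $v_1\ldots v_5$ is an induced path of $K$, then $L$ contains the cycles $v_1v_3v_5$ and $v_1v_4v_2v_5$, which share the edge $v_1v_5$. If an induced path $v_1\ldots v_4$ and a vertex $u$ form a co-gem, then $L$ contains the triangles $uv_3v_1$, $uv_1v_4$, $uv_4v_2$, each sharing an edge with the next. In both cases one set $W_q$ contains $v_1,\ldots,v_4$. This is impossible, since $K[W_q]$ is $P_4$-free. \qed

\begin{lemm}\label{lemm P10}
$F$ is $P_{10}$-free.
\end{lemm}

{\bf Proof.} We first show that $H$ is $P_9$-free. Let $L$ be the graph whose edges are the nonadjacent pairs lying on opposite sides of $H$. Each such pair lies in some $W_q$, so Lemma \ref{lemm cycles} applies. If $v_1\ldots v_9$ is an induced path of $H$, then $L$ contains the cycles
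$$v_1v_8v_3v_6,\qquad v_1v_6v_9v_4,\qquad v_9v_4v_7v_2.$$
The first two share the edge $v_1v_6$, and the last two share the edge $v_9v_4$. So one set $W_q$ contains $v_1,\ldots,v_4$, a contradiction.

Now suppose that $P$ is an induced path of $F$ on ten vertices.

\medskip
{\bf Case 1} No interior vertex of $P$ is in $Z$.

Then $P-Z$ is an induced path of $H$. So it has exactly eight vertices, and the ends of $P$ are two distinct vertices $z_q,z_{q'}$. The ends of $P-Z$ lie on opposite sides of $H$. Up to symmetry they are $x_q$ and $y_{q'}$. These vertices are adjacent, a contradiction.

\medskip
{\bf Case 2} Some $z_q$ is an interior vertex of $P$.

Then $P$ contains the subpath $x_qz_qy_q$. Delete from $P$ this subpath and its at most two neighbors on $P$. At least five vertices remain, and they form at most two paths. They are adjacent to neither $x_q$ nor $y_q$, so they lie in $U_q\cup Z$.

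If the cells of $U_q$ are pairs, then every component of $F[U_q\cup Z]$ has at most two vertices. Otherwise one component has three vertices and all others have one. In both cases two disjoint paths cover at most four vertices, a contradiction. \qed

\section{A system with aligned windows}\label{section rows}

In this section the weight of a free vertex is a sum of $s$ digits. This gives many more choices, at the price of longer induced paths.

Fix $s\geq 2$, and let $d,D,m\geq 2$ be integers to be chosen below. The graph $R$ has $m$ {\em rows}. Row $\ell$ is a complete bipartite graph. One of its sides consists of the {\em digit vertices} $a(\ell,i,e)$, for $0\leq i<s$ and $e\in[d]$. The other side consists of the {\em free vertices} $b(\ell,j)$, for $j\in[D]$. Different rows have a co-join. In addition $R$ has {\em gauges} $g(i,e)$, for $0\leq i<s$ and $e\in[d]$, each adjacent to all digit vertices and to no other vertex.

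Let $A$ be the set of digit vertices, and let $B$ be the set of free vertices and gauges. Then $R$ is bipartite with sides $A,B$. A {\em column} is a set of the form $\{a(\ell,i,e):\ell\in[m]\}$ or $\{b(\ell,j):\ell\in[m]\}$.

For each $(e_0,\ldots,e_{s-1})\in[d]^s$ and each $j\in[D]$, there is a {\em large window}
$$\{a(\ell,i,e_i):\ell\in[m],\ 0\leq i<s\}\ \cup\ \{b(\ell,j):\ell\in[m]\}.$$
It induces $m$ disjoint stars. The {\em small windows} are:
\begin{itemize}
\item $\{g(i,e),\,a(\ell,i,e)\}$, for all $\ell,i,e$;
\item $\{g(i,e+1),\,a(1,i,e),\,a(2,i,1)\}$, for all $i$ and all $e<d$;
\item $\{g(i+1,1),\,a(1,i,d)\}$, for all $i<s-1$.
\end{itemize}
Each of them induces one star. Throughout this section $K$ and $F$ are the graphs associated to this system.

\begin{lemm}\label{lemm count rows}
For large $n$ one can choose $d,D,m$ so that $F$ and $K$ have at most $n$ vertices, and the system has at least $n^{(s/(s+1)-o(1))n}$ pairwise non-proportional rigid vectors.
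\end{lemm}

{\bf Proof.} Put $w(g(0,1))=1$. By induction on $(i,e)$ in lexicographic order, the equations of the small windows have the unique solution
$$w(g(i,e))=w(a(\ell,i,e))=e\,d^{\,i}.$$
For each free vertex, independently, choose $(e_0,\ldots,e_{s-1})\in[d]^s$ and give that vertex the weight $\sum_i e_id^{\,i}$. This is the equation of its star in a large window, so the resulting vector is rigid. The $d^s$ possible sums are distinct. Hence there are at least $d^{\,smD}$ pairwise non-proportional rigid vectors.

Take $d=\lfloor(n/\log^2n)^{1/(s+1)}\rfloor$ and $D=\lceil d\log n\rceil$. Each row, together with its $sd$ small windows of the first kind, accounts for $D+4sd=(1+o(1))D$ vertices of $F$. The other vertices of $F$ number $O(d^sD)=o(n)$. Take the largest $m$ for which $F$ has at most $n$ vertices. Then $mD=(1-o(1))n$, which gives the stated bound. Finally, $K$ has fewer vertices than $F$. \qed

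\begin{lemm}\label{lemm P9}
$K$ is $P_9$-free, for every $s$.
\end{lemm}

{\bf Proof.} An induced path of $K$ has at most two vertices in the clique $\{c_1,\ldots,c_k\}$, and they are consecutive. Deleting them leaves at most two induced paths of $R$, which have a co-join. It suffices to show that these paths have at most six vertices in total.

If they contain no gauge, then each lies in a row and has at most three vertices. If one of them contains a gauge $g$, then every digit vertex of the two paths is a neighbor of $g$. Since $B$ is stable, the path through $g$ has at most five vertices, and the other path has at most one. \qed

\begin{lemm}\label{lemm Pt}
$F$ is $P_{5s+9}$-free.
\end{lemm}

{\bf Proof.} Put $r=s+2\geq 4$, and suppose that $F$ has an induced path on $5r-1=5s+9$ vertices. Deleting every fifth vertex leaves $r$ induced copies of $P_4$, any two of which have a co-join. Call the gauges and the vertices of $X\cup Y$ {\em hubs}.

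\medskip
{\bf Claim 1} {\em Every induced $P_4$ of $F$ contains an edge of $H$ incident with a hub.}

{\bf proof.} If the path contains some $z_q$, then it has an edge leaving $\{x_q,z_q,y_q\}$. That edge is incident with $x_q$ or $y_q$ and belongs to $H$. If the path avoids $Z$, then it lies in $H$. In this case it contains a hub, since the union of the rows is $P_4$-free. \qed

\medskip
Choose one such edge from each of the $r$ copies. We obtain an induced matching $u_1v_1,\ldots,u_rv_r$, with $u_i\in A\cup X$ and $v_i\in B\cup Y$, in which every edge contains a hub.

\medskip
{\bf Claim 2} {\em At most two of the $u_i$ are in $X$.}

{\bf proof.} Each set $B\cap U_q$ is a column, a single gauge, or empty. So two vertices of $X$ with a common nonneighbor in $B$ have the same neighbors in $B$. Suppose that $u_1,u_2,u_3\in X$. Each of $v_1,v_2,v_3$ has two nonneighbors in $X$, so it is not in $Y$ and thus is in $B$. Then $v_3$ is a common nonneighbor of $u_1,u_2$ in $B$, while $v_1$ distinguishes them, a contradiction. \qed

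\medskip
By Claim 2 and since $r\geq 4$, we may assume that $u_1,u_2\in A$. The gauges and $y_0$ are adjacent to both $u_1$ and $u_2$, so none of them is among the $v_i$. As the edges $u_1v_1$ and $u_2v_2$ contain hubs, we get $v_1,v_2\in Y$. Every vertex of $X$ is adjacent to $v_1$ or to $v_2$, so all the $u_i$ are in $A$. It follows that $v_i=y_{q_i}$ with $q_i\geq 1$ for all $i$, and
$$u_j\in U_{q_i}\quad\mbox{if and only if}\quad j\neq i.$$

So each $U_{q_i}$ contains at least $r-1\geq 3$ digit vertices. Hence it is a large window, and its digit vertices form exactly $s$ columns. Since $U_{q_i}$ contains $u_j$ but not $u_i$ for $j\neq i$, the vertices $u_1,\ldots,u_r$ lie in distinct columns. Then $U_{q_1}$ contains $r-1=s+1$ columns of digit vertices, a contradiction. \qed

\section{The number of full facets of graphs without long induced paths}

We can now state the main results.

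\begin{theo}\label{theo sparse}
Let ${\cal X}$ be the class of ($P_{10}$,triangle)-free graphs, or the class of ($P_5$,co-gem)-free graphs. Then $\theta({\cal X})\geq 1/5$. In particular $\varphi({\cal X},n)=n^{\Theta(n)}$.
\end{theo}

{\bf Proof.} By Observation \ref{obse triangle} and Lemmas \ref{lemm P10} and \ref{lemm P5}, the graphs $F$ and $K$ of Section \ref{section sparse} belong to the first and to the second class respectively. So do their induced subgraphs. Apply Lemmas \ref{lemm facets} and \ref{lemm count sparse}. The factor $2^{k+2}\leq 2^n$ does not affect $\theta$. \qed

\begin{theo}\label{theo rows}
The following facts hold.
\begin{enumerate}
\item[$(i)$] If $s\geq 2$ and ${\cal X}$ is the class of ($P_{5s+9}$,triangle)-free graphs, then $\theta({\cal X})\geq s/(s+1)$.
\item[$(ii)$] If ${\cal X}$ is the class of $P_9$-free graphs, then $\varphi({\cal X},n)=n^{(1+o(1))n}$.
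\end{enumerate}
\end{theo}

{\bf Proof.} Use the system of Section \ref{section rows}. Statement $(i)$ follows from Observation \ref{obse triangle} and Lemmas \ref{lemm facets}, \ref{lemm count rows} and \ref{lemm Pt}. For $(ii)$, Lemmas \ref{lemm facets}, \ref{lemm count rows} and \ref{lemm P9} give $\theta({\cal X})\geq s/(s+1)$ for every $s\geq 2$. So $\theta({\cal X})\geq 1$, and the upper bound of \cite{FKR} completes the proof. \qed

\begin{coro}
For $t\geq 19$, the class of ($P_t$,triangle)-free graphs has $\theta\geq 1-5/(t-8)$. The class of all triangle-free graphs has $\theta=1$.
\end{coro}

{\bf Proof.} Apply Theorem \ref{theo rows} $(i)$ with $s=\lfloor(t-9)/5\rfloor$, so that $s+1\geq(t-8)/5$. For the second assertion let $t$ tend to infinity. \qed

\section{A note on shorter paths}

For $m\geq 1$, let $E_m$ be the ferry on $X\cup Y\cup Z$ defined in Section 2.1, with $k=m$. It is an induced subgraph of the graph obtained from $K_{m+2,m+2}$ by subdividing each edge of a perfect matching once. Hence it is ($P_6$,triangle)-free \cite{CSSZ}. By Lemma 9 (i) of Au and Tun\c{c}el \cite{AT}, the inequality
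\begin{equation}\label{eq ferry}
\xi(V(E_m))\leq m+1
\end{equation}
defines a facet of STAB($E_m$).

\medskip
{\bf Remark 1.} Lemma 4 of \cite{Mosca2014} asserts that no ferry is facet-inducing. Its proof is written out only for ferries without $x_0$ and $y_0$, and (\ref{eq ferry}) shows that the assertion can fail when both are present. So the facet-inducing ($P_6$,triangle)-free graphs include all the graphs $E_m$, and they do not form a finite list.

\medskip
The inequalities (\ref{eq ferry}) have all coefficients equal to $1$. Adding a single vertex already produces unbounded coefficients. Let $J_m$ be obtained from $E_m$ by adding a vertex $a$ with neighborhood $Z$.

\begin{prop}
For $m\geq 2$, the graph $J_m$ is ($P_7$,triangle)-free and has $3m+3$ vertices. It has at least $m$ full facets, in each of which two coefficients have ratio $2m-1$.
\end{prop}

{\bf Proof.} Since $Z$ is stable, $J_m$ is triangle-free. An induced $P_7$ would have to contain $a$. Deleting $a$ from it leaves at most two branches, each consisting of a vertex of $Z$ followed by vertices of $X\cup Y$. Some branch has at least three vertices, and by symmetry it starts with $z_i,x_i,y_j$. Then $y_i$ is not on the path, and every other vertex of $Y$ is adjacent to $x_i$. So $y_j$ is the only vertex of $Y$ on the path, and this branch has at most four vertices. A second vertex of the other branch would be in $X$ and nonadjacent to $y_j$. It would therefore be $x_j$, preceded by $z_j$, but $z_j$ is adjacent to $y_j$. So the path has at most $4+1+1$ vertices, a contradiction.

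Fix $i\in[m]$, and put $X'=X\setminus\{x_i\}$, $Y'=Y\setminus\{y_i\}$, $Z'=Z\setminus\{z_i\}$. These sets have sizes $m,m,m-1$, and their union $V'$ induces $E_{m-1}$. Consider the inequality
$$\xi(V')+m\,\xi_{x_i}+m\,\xi_{y_i}+(m-1)\,\xi_a+(2m-1)\,\xi_{z_i}\leq 3m-1.$$
For stable sets containing $z_i$ it holds by (\ref{eq ferry}). For the others it holds because $x_i$, $y_i$, $a$ are adjacent to all of $Y'$, $X'$, $Z'$ respectively.

Let $f^T\xi=\delta$ hold for all tight sets. Every maximum stable set of $J_m[V']$, together with $z_i$, is tight. Since (\ref{eq ferry}) is a facet for $E_{m-1}$, $f$ is constant on $V'$. So we may assume that $f$ vanishes on $V'$. The set $\{x_i,y_i,a\}$ is tight. It stays stable and tight when $x_i$ is replaced by $Y'$, or $y_i$ by $X'$, or $a$ by $Z'$. Hence $f(x_i)=f(y_i)=f(a)=0$, then $\delta=0$, and finally $f(z_i)=0$. So the inequality defines a full facet, and different values of $i$ give different facets. \qed

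\medskip
Some questions remain open. We do not know whether ($P_t$,triangle)-free graphs can have superexponentially many facets for $t=7,8,9$, nor whether their exponent $\theta$ is smaller than $1$ for every fixed $t$. The constant $1/5$ in Theorem \ref{theo sparse} comes from the density of the graphs in Theorem \ref{theo Benson}, and we do not claim that it is optimal.

\end{document}
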